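# Can Step Sizes Beat the Stochastic Condition Number? An Answer for Every Spectrum, for Gauss-Newton and Idealized Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent comparison of Adam and Gauss-Newton (GN) ranks preconditioners at batch size one by an upper bound proportional to $\kappa_s=\operatorname{Tr}(A)/\lambda_{\min}(A)$, where $A$ is the preconditioned Hessian. We determine how far the choice of step sizes can improve this bound on each individual spectrum, for noiseless linear regression with Gaussian inputs. Up to constant factors, the best speedup over all predetermined schedules is $\exp(\Theta(I(A)))$, where $I(A)$ is an explicit spectral integral and all constants are dimension-free. Step sizes chosen adaptively, even with knowledge of the optimum, obey the same lower bound up to a factor $O(\log d)$. The results cover every fixed preconditioner. They also cover idealized momentum-free Adam in the eigenbasis, with its learning rate measured relative to the square root of the loss.

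Three consequences follow. (i) On power-law spectra, no step-size rule improves on $\kappa_s$ by more than a constant. (ii) For eigenvalues $\exp(-i^\gamma)$ with $0<\gamma\le1$, the possible speedup is unbounded exactly when $\gamma\ge1/3$. (iii) In the identity basis, $\kappa_s$ can favor $\mathrm{GN}^{-1}$ by a factor $e^{\Omega(d)}$ while scheduled $\mathrm{GN}^{-1/2}$ is faster by a factor $e^{\Omega(d)}$.

## 1. Introduction

The study [1] compares Adam with the diagonal preconditioners $\mathrm{GN}^{-1}$ and $\mathrm{GN}^{-1/2}$. Its treatment of gradient noise has two ingredients. Corollary 2 of [1] shows that, on Gaussian linear regression at batch size one, Adam's preconditioner agrees with $\mathrm{GN}^{-1/2}$ up to constants and a loss-dependent scalar. Lemma 3 of [1] shows that a fixed preconditioner with a constant step size contracts the loss at rate $1-1/(3\kappa_s)$. The methods are then ranked by $\kappa_s$. The role of the trace for constant steps is classical [7], and a related square-root preconditioning effect is known for signSGD [15].

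This ranking compares upper bounds, and at full batch the corresponding bounds are far from optimal. Occasional long steps accelerate gradient descent on quadratics [2, 16] and on smooth convex functions [3], and they are especially effective when the spectrum has gaps [8, 11]. Less is known under noise. Short schedules with long steps help under bounded-variance noise [4, 5], and [13] studies the worst-case sample cost of long steps. At batch size one, a modified momentum method accelerates [9], whereas heavy ball with constant parameters can fail to do so [10]. To our knowledge, no earlier work determines what step sizes alone can achieve on a given spectrum. We therefore ask: *for which spectra is $\kappa_s$ the true cost of a preconditioner, and how large is the error when it is not?*

**Contributions.** The answer depends on the number $n(s)$ of eigenvalues of $A$ near $1/s$, through the integral $I(A)=\int (1+n(s))^{-1/2}\,ds/s$ defined in §2.

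- **A lower bound for every spectrum (§3.1).** No schedule gains more than $O(e^{\beta I(A)})$ over $\kappa_s$, for a universal $\beta$. Adaptive step rules obey the same bound up to a factor $O(\log d)$. That factor disappears unless the smallest few eigenvalues are isolated.
- **A matching construction (§3.2).** For every spectrum, some schedule gains $\Omega(e^{cI(A)})$, for a universal $c>0$. Hence Lemma 3 of [1] is optimal among schedules, up to a constant, if and only if $I(A)$ is bounded.
- **Adam and the GN powers (§4).** In the eigenbasis with a power-law spectrum, the ranking of [1] holds under every step rule, with exact orders. In the identity basis, scheduling can reverse the ranking of the two GN powers by exponential factors.

**Table 1.** Best speedup over $\kappa_s\log(1/\epsilon)$ at batch size one, for small $\epsilon$ and large $d$. The entries hold for both schedules and adaptive step rules. Constants may depend on $\alpha$ and $\gamma$.

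| Eigenvalues of $A$ | $I(A)$ | Best speedup |
|---|---|---|
| $i^{-\alpha}$, $\alpha>0$ | $O(1)$ | $\Theta(1)$ |
| $\exp(-i^\gamma)$, $0<\gamma<1/3$ | $O(1)$ | $\Theta(1)$ |
| $\exp(-i^{1/3})$ | $\Theta(\log d)$ | $d^{\Theta(1)}$ |
| $\exp(-i^\gamma)$, $1/3<\gamma\le1$ | $\Theta(d^{(3\gamma-1)/2})$ | $\exp\Theta(d^{(3\gamma-1)/2})$ |

## 2. Preliminaries

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$, and let $\ell(\theta)=\frac12\Delta^\top\Sigma\Delta$ with $\Delta=\theta-\theta^*$. Each step draws a fresh $x$ and uses the gradient $g=xx^\top\Delta$. We write $X\lesssim Y$ when $X\le CY$ for a universal constant $C$.

**Methods.** We study two updates from [1].

- *A fixed preconditioner* $P\succ0$ takes the step $-\eta_tPg$. This includes $\mathrm{GN}^{-1}$ and $\mathrm{GN}^{-1/2}$ in any basis. Set $A=P^{1/2}\Sigma P^{1/2}$ and $h_t=\eta_t$.
- *Adam in the eigenbasis* $(u_i)$ of $\Sigma$ takes the step $-\eta_t\sum_i u_i\,(u_i^\top g)/\sqrt{\mathbb E[(u_i^\top g)^2]}$, with the expectation taken at the current iterate. This is the idealization in Eq. (1) of [1]. Set $A=\Sigma^{1/2}$ and $h_t=\eta_t/\sqrt{2\ell^{(t)}}$.

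Let $a_1\ge\dots\ge a_d>0$ be the eigenvalues of $A$. Put $\tau=\operatorname{Tr}A$ and $\kappa_s=\tau/a_d\ge d$.

**A common recursion.** Let $y$ be $\Sigma^{1/2}\Delta$, written in an eigenbasis of $\Sigma^{1/2}P\Sigma^{1/2}$ for the first method and in $(u_i)$ for the second. Put $L=\|y\|^2=2\ell$. Both methods become

$$y_i^+=y_i-h\,c_i\,a_i\,\xi_i\,\langle\xi,y\rangle,\qquad \xi\sim\mathcal N(0,\mathbf I),\tag{1}$$

where $c_i\in[\frac12,1]$ is determined before $\xi$ is drawn. A fixed preconditioner has $c_i=1$. For Adam, $\mathbb E[(u_i^\top g)^2]=a_i^2(L+2y_i^2)$, so $c_i=(1+2y_i^2/L)^{-1/2}$. Conditionally on the past,

$$\mathbb E[(y_i^+)^2]=(1-2hc_ia_i)\,y_i^2+h^2c_i^2a_i^2\,(L+2y_i^2).\tag{2}$$

**Schedules and step rules.** A *schedule* is a deterministic sequence $h_t\ge0$. For Adam this means absorbing the factor $\sqrt{2\ell^{(t)}}$ into the learning rate, as [1] does.

A *step rule* may choose $h_t\ge0$ from $\Sigma$, $\theta^*$ and the entire past, but not from the current sample. Step rules include Adam with any prescribed sequence $\eta_t\geq 0$.

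Let $t_\epsilon$ be the fewest steps in which some schedule achieves $\mathbb E\ell^{(t)}\le\epsilon\,\ell^{(0)}$ from every initialization. Define $t_\epsilon^{\rm rule}\le t_\epsilon$ in the same way for step rules.

**The spectral integral.** Define

$$n(s)=\sum_i a_is\,e^{-a_is},\qquad q(s)=\frac1{\sqrt{1+n(s)}},\qquad I(A)=\int_{1/\tau}^{1/a_d}q(s)\,\frac{ds}s .$$

For $\beta\ge0$, also define

$$T_\beta(A)=\exp\int_{1/\tau}^{1/a_d}\big(1-\beta q(s)\big)_+\frac{ds}s .$$

Then $T_0(A)=\kappa_s$ and $T_\beta(A)\ge\kappa_s\,e^{-\beta I(A)}$.

## 3. Linear regression: the optimal speedup on every spectrum

A heuristic explains the integral. Take one step of size $h$, followed by shorter steps of total size $s$. The shorter steps remove the noise from all modes with $a_i\gg1/s$. The noise that survives is about $h^2n(s)/s^2$ times the loss, so $h$ can be as large as about $s\,q(s)$. Each scale $s$ therefore offers a gain of $1+\Theta(q(s))$. The two theorems below show that these gains can be collected simultaneously and that no others exist.

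### 3.1. No step rule gains more than the integral allows

**Theorem 1 (Lower bound).** *There are universal constants $\beta,C,N_1$ with the following property. Consider either method of §2, started at $\theta^{(0)}\neq\theta^*$, and let $\mu=\min_i(y_i^{(0)})^2/\|y^{(0)}\|^2$.*

*(i) Every schedule satisfies, for all $t$,*
$$\mathbb E\ell^{(t)}\ge\mu\,\ell^{(0)}\exp\big(-Ct/T_\beta(A)\big).$$

*(ii) Every step rule satisfies the same bound with $C\omega$ in place of $C$, where*
$$\omega=\min\{a_k/a_d,\ \log 2d\},\qquad k=\max\{1,d-N_1+1\}.$$

The proof tracks the logarithm of the error in groups of coordinates. In a large group, nearly all the noise is orthogonal to the current error, so the noise increases this logarithm whatever the step rule does. A weighted sum of such logarithms charges each long step for the progress it makes. The proof is in Section A.

### 3.2. A schedule attains the integral

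**Theorem 2 (Upper bound).** *There are universal constants $c\in(0,1]$ and $C$ with the following property. For either method of §2 and every $\epsilon\in(0,1)$, a schedule depending only on $\epsilon$ and the spectrum of $A$ gives*
$$t_\epsilon\le C\,\kappa_s\,e^{-cI(A)}\log(2\kappa_s/\epsilon).$$

The schedule nests long steps at many scales, in the spirit of the fractal schedules of [2, 3]. Here the spectrum selects the scales, and the steps are spaced so that noise does not compound across them. The proof is in Section B.

**Corollary 3.** *For either method of §2 and $\epsilon\le(2\kappa_s)^{-2}$,*
$$e^{cI(A)}\ \lesssim\ \frac{\kappa_s\log(1/\epsilon)}{t_\epsilon}\ \lesssim\ e^{\beta I(A)}.$$
*The same holds for $t_\epsilon^{\rm rule}$, with an additional factor $\omega$ on the right.*

**Proof.** Apply Theorem 1 with $y^{(0)}=\mathbf 1$, so that $\mu=1/d$, and apply Theorem 2. Since $d\le\kappa_s$, both $\log(1/(d\epsilon))$ and $\log(2\kappa_s/\epsilon)$ are within a factor 2 of $\log(1/\epsilon)$. ∎

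## 4. Adam and the GN powers under optimal step sizes

Throughout this section, $\epsilon\le(2\kappa_s)^{-2}$ for each method being compared. Proofs are in Section C.

### 4.1. Eigenbasis: when the ranking survives

In the eigenbasis, Adam and $\mathrm{GN}^{-1/2}$ both have $A=\Sigma^{1/2}$. When $I(A)$ is bounded, Corollary 3 turns the one-step comparison of [1] into a comparison of optimal running times.

**Corollary 4 (Power laws).** *Let $\lambda_i(\Sigma)=i^{-\alpha}$ with $\alpha>0$ and $d\ge2$, and work in the eigenbasis. Up to constants depending on $\alpha$, both $t_\epsilon/\log(1/\epsilon)$ and $t_\epsilon^{\rm rule}/\log(1/\epsilon)$ equal $d$ for $\mathrm{GN}^{-1}$. For Adam and for $\mathrm{GN}^{-1/2}$, both equal*
$$d\quad(\alpha<2),\qquad d\log d\quad(\alpha=2),\qquad d^{\alpha/2}\quad(\alpha>2).$$

Thus, for $\alpha>2$, no learning-rate policy closes the polynomial gap between idealized Adam and $\mathrm{GN}^{-1}$.

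**Corollary 5 (The one-third threshold).** *Let $a_i=\exp(-b\,i^\gamma)$ with fixed $b>0$ and $0<\gamma\le1$. As $d\to\infty$, the best speedup over $\kappa_s\log(1/\epsilon)$, by schedules or by step rules, is*
$$\Theta(1)\quad(\gamma<\tfrac13),\qquad d^{\Theta(1)}\quad(\gamma=\tfrac13),\qquad \exp\Theta\big(d^{(3\gamma-1)/2}\big)\quad(\gamma>\tfrac13).$$

This applies to eigenbasis Adam and $\mathrm{GN}^{-1/2}$ when $\lambda_i(\Sigma)=\exp(-i^\gamma)$.

### 4.2. Identity basis: the ranking can be reversed

As measured by $\kappa_s$, no diagonal preconditioner beats $\mathrm{GN}^{-1}$ by more than a factor $d$. The argument is that of van der Sluis [14]. If $\bar\Sigma$ is the correlation matrix and $P$ is diagonal, then $\lambda_{\min}(A)\le\operatorname{Tr}(A)\,\lambda_{\min}(\bar\Sigma)$, while $\mathrm{GN}^{-1}$ has $\kappa_s=d/\lambda_{\min}(\bar\Sigma)$.

Schedules remove this limit, because a preconditioner can also help by opening a gap in the spectrum.

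**Corollary 6 (Reversal).** *There is a family of covariances with $d\to\infty$ for which, in the identity basis,*
$$\kappa_s(\mathrm{GN}^{-1/2})\ge e^{\Omega(d)}\,\kappa_s(\mathrm{GN}^{-1}),\qquad\text{yet}\qquad t_\epsilon^{\rm rule}(\mathrm{GN}^{-1})\ge e^{\Omega(d)}\,t_\epsilon(\mathrm{GN}^{-1/2}).$$

## 5. Discussion

The stochastic condition number is the true cost of a preconditioner when its spectrum is dense enough at every scale, and $I(A)<\infty$ uniformly in $d$ is the exact criterion. Otherwise, two preconditioners with similar $\kappa_s$ can have very different optimal costs.

Our bounds determine the logarithm of the speedup up to constants; we do not match $c$ with $\beta$. We also do not know whether the factor $\omega$ is necessary. The analysis assumes Gaussian inputs and noiseless labels. It does not cover Adam with moving averages, or Adam outside the eigenbasis, where its preconditioner need not commute with $\Sigma$.

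## Appendix A. Proof of Theorem 1 (lower bound)

We may assume $\mu>0$. The *drift* of a process is the conditional expectation of its next increment given the past. For a set $G$ of coordinates, define

$$z_G=(y_i/a_i)_{i\in G},\qquad f_G=\log\Big(\big(\min_{i\in G}a_i\big)^2\,\|z_G\|^2\Big).$$

Then

$$\log\min_iy_i^2\le f_G\le\log L.\tag{3}$$

### A.1. One group of coordinates

**Lemma 7.** *There are universal constants $c_0>0$ and $N_1$ with the following property. Let $|G|=N\ge N_1$, $\sigma=h\sqrt L/\|z_G\|$ and $\rho=\|y_G\|/\sqrt L$. The drift of $f_G$ is at least*
$$c_0\log(1+N\sigma^2)-2\sigma\rho\,\mathbb 1\{N\sigma^2\le1\}.$$

**Proof.** Write $z=z_G$, $v=z/\|z\|$ and $W=\operatorname{diag}(c_i)_{i\in G}$. Let $r=\langle\xi,y\rangle/\sqrt L$, which is standard normal. By (1),
$$z^+/\|z\|=v-pW\xi_G,\qquad p=\sigma r.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto $\{v,W^2v,Wy_G\}^\perp$. Put
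$$\zeta=v^\top W\xi_G,\qquad V=\|\Pi W\xi_G\|^2,\qquad U=\zeta^2+V.$$
The Gaussian vector $\Pi W\xi_G$ is uncorrelated with $(r,\zeta)$, so $V$ is independent of $(r,\zeta)$. Moreover, $V$ is a sum of between $N-3$ and $N-1$ independent $\chi_1^2$ variables with weights in $[\frac14,1]$. For large $N$, it follows that $\Pr(V\ge N/8)\ge\frac12$ and that $\mathbb EV^k\lesssim N^k$ for $|k|\le1$.

Projecting onto $v$ and onto the range of $\Pi$ gives
$$\|z^+\|^2/\|z\|^2\ \ge\ Q:=(1-p\zeta)^2+p^2V=1-2p\zeta+p^2U.$$
Minimizing over $p$ shows $Q\ge V/U$. In particular, $z^+\ne0$ almost surely, and the negative part of the increment of $f_G$ is integrable. Since also $Q\ge p^2V$, we have $Q\ge|p|V/\sqrt U$.

By concavity of the logarithm,
$$\log Q\ge\log(1+p^2U)-2p\zeta/Q.$$
On the event $\{|r|\ge1,\ V\ge N/8\}$, the first term is at least $\frac18\log(1+N\sigma^2)$. Its expectation is therefore at least $2c_0\log(1+N\sigma^2)$ for a universal $c_0$.

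If $N\sigma^2>1$, we bound the second term by
$$\mathbb E|2p\zeta/Q|\le2\,\mathbb E\big[|\zeta|\sqrt U/V\big]\lesssim N^{-1/2}.$$

If $N\sigma^2\le1$, we use $\mathbb E[p\zeta]=\sigma v^\top Wy_G/\sqrt L\le\sigma\rho$, together with
$$\Big|\frac{2p\zeta}Q-2p\zeta\Big|\le\frac{4p^2\zeta^2+2|p|^3|\zeta|U}{Q}\le\frac{4p^2\zeta^2U+2p^2|\zeta|U^{3/2}}V .$$
The right side has expectation $\lesssim\sigma^2\sqrt N$.

In both cases the error is $\lesssim N^{-1/2}\log(1+N\sigma^2)$. This is at most $c_0\log(1+N\sigma^2)$ once $N_1$ is large. ∎

Note that $\sigma\rho=h\|y_G\|/\|z_G\|$. Hence

$$h\min_Ga_i\le\sigma\rho\le h\max_Ga_i,\qquad\text{and}\qquad \operatorname{drift}f_G\ge-2\min\{1,\ h\max_Ga_i\}.\tag{4}$$

### A.2. A potential for each scale

Let $H(s)=s\,q(s)$. Since $H(s)^2=s/(1/s+\sum_ia_ie^{-a_is})$, the function $H$ is an increasing bijection of $(0,\infty)$.

**Lemma 8.** *There are universal constants $n_0$ and $C_0$ with the following property. If $n(s)\ge n_0$, there is a fixed nonnegative combination $F_s$ of the functions $f_G$ whose drift is at least $-C_0h/s$ for every $h$, and at least $1$ whenever $h\ge H(s)$.*

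**Proof.** Write $n=n(s)$ and $\tau(b)=\sum_{a_i\le b}a_i$.

**Part 1: choosing the coordinates.** We have $n/s=\int_0^\infty se^{-bs}\tau(b)\,db$. Therefore some $b$ satisfies
$$x:=bs\ge1,\qquad\tau(b)\ge\frac{n\,e^{x/2}}{4s}.\tag{5}$$
Otherwise, monotonicity of $\tau(\cdot)$ would give $\tau(b)<ne^{bs/2}/(2s)$ for every $b>0$, which contradicts the identity.

Put $N=\lfloor\tau(b)/(4b)\rfloor$. Since $e^{x/2}\ge x$, we have $N\ge\lfloor n/16\rfloor$, which is as large as we need when $n_0$ is large.

List the coordinates with $a_i\le b$ in decreasing order of $a_i$. Split them into consecutive groups $G_j$ of size $N$, discarding a remainder of size less than $N$. Let $a_j^-$ and $a_j^+$ be the smallest and largest eigenvalues in $G_j$. Comparing each group with its neighbor gives
$$\sum_ja_j^+\le b+\frac{\tau(b)}N\le9b,\qquad \sum_ja_j^-\ge\frac{\tau(b)-Nb}{N}\ge\frac{3\tau(b)}{4N}\ge 3b.$$
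In particular, $N(\sum_ja_j^-)^2\ge2b\,\tau(b)$.

**Part 2: the drift.** By (4), the drift of $\sum_jf_{G_j}$ is always at least $-18hb=-18xh/s$.

Now let $h\ge H(s)$, so that $h^2\ge s^2/(2n)$. Let $\sigma_j,\rho_j$ be the quantities of Lemma 7 for $G_j$, and put $\Lambda=\sum_j\log(1+N\sigma_j^2)$. The groups are disjoint, so $\sum_j\rho_j^2\le1$. By Cauchy–Schwarz and (4),
$$\sum_j\sigma_j^2\ge\Big(\sum_j\sigma_j\rho_j\Big)^2\ge h^2\Big(\sum_ja_j^-\Big)^2.$$
Using (5),
$$\Lambda\ge\log\big(1+2b\,\tau(b)h^2\big)\ge\log\big(1+\tfrac14xe^{x/2}\big)\ge\tfrac x4.$$

Cauchy–Schwarz also controls the negative terms of Lemma 7:
$$2\sum_{j:\,N\sigma_j^2\le1}\sigma_j\rho_j\le2\Big(\sum_{j:\,N\sigma_j^2\le1}\sigma_j^2\Big)^{1/2}\le2\sqrt{2\Lambda/N}\le\tfrac12c_0\Lambda .$$
The last step uses $\Lambda\ge\frac14$ and that $N$ is large. The drift is thus at least $c_0x/8$. Take $F_s=\frac8{c_0x}\sum_jf_{G_j}$. ∎

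### A.3. Combining the scales

Fix $C_1=\max\{C_0,\sqrt{1+n_0},\sqrt{1+N_1}\}$ and $\beta=8C_1$. By (2), with $u=hc_ia_i$,

$$\mathbb E[(y_i^+)^2]\ge(1-2u+3u^2)\,y_i^2\ge e^{-3\min\{1,\,ha_i\}}\,y_i^2.\tag{6}$$

If $d<N_1$, then $n(s)\le N_1$ for all $s$, so $T_\beta=1$ and (6) proves the theorem. Assume $d\ge N_1$.

**Part 1: a base process.**

- For (i), let $s_0=1/a_d$ and $B_t=\log\mathbb E[(y_d^{(t)})^2]$.
- For (ii), let $s_0=1/a_k$ and $B_t=f_G(y^{(t)})$, where $G$ consists of the last $N_1$ coordinates.

By (6) and (4) respectively, $B$ has drift at least $-3\min\{1,h/s_0\}$.

**Part 2: adding one scale at a time.** Put $H_i=2^{-i}H(s_0)$, $s_i=H^{-1}(H_i)$ and $q_i=q(s_i)=H_i/s_i$. Let $m\geq0$ be the largest index with $s_m\ge1/\tau$. We choose weights $w_i\ge0$ so that $\Phi_i=B+\sum_{j\le i}w_jF_{s_j}$ satisfies
$$\operatorname{drift}\Phi_i\ge-\Gamma_i\min\{1,h/H_i\},\qquad\Gamma_0\lesssim q_0,\qquad\Gamma_i=\Gamma_{i-1}\min\{1,\tfrac12+C_1q_i\}.$$
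Terms with zero weight are omitted.

Consider $i=0$.

- If $n(s_0)<n_0$, take $w_0=0$ and $\Gamma_0=3\lesssim q_0$.
- Otherwise take $w_0=3$. The drift is nonnegative for $h\ge H_0$, and it is always at least $-3(1+C_0)\,q_0h/H_0$.

Consider $i\ge1$.

- If $C_1q_i\ge\frac12$, take $w_i=0$.
- Otherwise $n(s_i)\ge n_0$, and we take $w_i=\Gamma_{i-1}$. For $h\ge H_i$ the drift is nonnegative. For $h<H_i$ it is at least $-\Gamma_{i-1}(\frac12+C_0q_i)\,h/H_i$.

**Part 3: evaluating the product.** View $q$ as a function of $H$. On $[H_{i+1},H_i]$ we have $q\ge H_{i+1}/s_i=q_i/2$. Hence
$$\min\{1,\tfrac12+C_1q_i\}\le2^{-(1-4C_1q_i)_+}\le\exp\Big(-\int_{H_{i+1}}^{H_i}(1-\beta q)_+\frac{dH}H\Big).$$
Multiplying over $i=1,\dots,m$ gives
$$\Gamma_m\le2\,\Gamma_0\exp\Big(-\int_{H(1/\tau)}^{H_0}(1-\beta q)_+\frac{dH}H\Big).$$

Now substitute $dH/H=ds/s+dq/q$. The $dq/q$ part equals $\Psi(q_0)-\Psi(q(1/\tau))$, where
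$$\Psi(q)=-\int_q^1(1-\beta u)_+\frac{du}u\in[\log q,\,0].$$
That part is therefore at least $\log q_0$. Since $\Gamma_0\lesssim q_0$,
$$\Gamma_m\lesssim\exp\Big(-\int_{1/\tau}^{s_0}(1-\beta q(s))_+\frac{ds}s\Big).$$

In case (i), the right side is $1/T_\beta$.

In case (ii), the range $[1/a_k,1/a_d]$ is missing from the integral. It contributes at most $\log(a_k/a_d)$. It also contributes at most $\log(2\log2d)$. Indeed, for $s\ge2\log(2d)/a_k$, the eigenvalues $a_1,\dots,a_k$ contribute at most $\frac12$ to $n(s)$. Then $n(s)\le N_1$ and the integrand vanishes. Thus $\Gamma_m\lesssim\omega/T_\beta$.

**Part 4: conclusion.** Let $w\ge1$ be the sum of the coefficients of $B$ and of all the $f_G$ in $\Phi_m$. The drift of $\Phi_m$ is at least $-\Gamma_m$. By (3) and Jensen's inequality,
$$w\log\mathbb EL^{(t)}\ge\mathbb E\,\Phi_m^{(t)}\ge w\log\min_i(y_i^{(0)})^2-\Gamma_mt.$$
Dividing by $w$ proves both parts. ∎

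## Appendix B. Proof of Theorem 2 (upper bound)

Fix $R=2^{16}$ and $S\ge R/a_d$. Let $\delta\le\frac12$ be a small universal constant, chosen in §B.3. We represent a schedule of total size $S$ as a partition of $[0,S]$ into intervals, whose lengths are the step sizes.

### B.1. Choosing the scales

For $x\in[1,R)$, consider the grid $\{xR^i/\tau:i\ge0\}\cap[1/\tau,1/a_d]$. Averaging over $x$ with respect to $dx/x$ shows that some grid has $\sum_Dq(D)\ge I(A)/\log R$. Fix that grid.

Put $\pi(D,D')=\min\{D/D',D'/D\}^{1/4}$. *Keep* a grid point $D$ if $q(D)\ge q(D')\,\pi(D,D')$ for every grid point $D'$.

For any grid point $D$, a maximizer $D^*$ of $q(\cdot)\,\pi(D,\cdot)$ is kept. This follows from $\pi(D,D')\ge\pi(D,D^*)\,\pi(D^*,D')$. Moreover, $q(D)\le q(D^*)\,\pi(D,D^*)$. Summing a geometric series, the kept points $D_1<\dots<D_m$ satisfy

$$\sum_lq_l\ge\frac{I(A)}{3\log R},\qquad q_l:=q(D_l).\tag{7}$$

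We allow $m=0$. Set $D_0=1/\tau$, $D_{m+1}=S$, and
$$M_l=\frac1{q_l^2D_l}=\frac1{D_l}+\sum_ia_ie^{-a_iD_l}\qquad(1\le l\le m).$$
The rule for keeping points gives

$$(D_l/D_j)^{3/2}\le M_j/M_l\le(D_l/D_j)^{1/2}\qquad(1\le l<j\le m).\tag{8}$$

### B.2. The schedule and its length

Regard $\{0\}$ and $\{S\}$ as intervals of level $m+1$. For $l=m,\dots,1$, place in $[0,S]$ a maximal family of level-$l$ intervals of length $H_l=\delta q_lD_l$, subject to the following rule:

> Each level-$l$ interval is at distance at least $8D_{\lfloor(j+l)/2\rfloor}$ from every other interval of level $j\ge l$.

Each remaining gap has length at least $1/\tau$. Fill it with level-0 intervals of lengths in $[H_0/2,H_0]$, where $H_0=\delta/\tau$.

**Lemma 9.** *The schedule has $\lesssim\delta^{-1}S\tau\,e^{-cI(A)}$ steps, where $c=\delta/(114\log R)$.*

**Proof.** Let $N_l$ be the number of level-$l$ intervals. Let $U_l$ be the length not covered by levels above $l$, so that $U_{m+1}=U_m=S$.

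For $1\le j\le m$, each level-$j$ interval is followed by a stretch of length $8D_j$ that levels $\ge j$ do not cover. Hence $8N_jD_j\le U_j$, and $U_{j-1}=U_j-N_jH_j\ge U_j/2$. For all $1\le l\le j\le m+1$, we therefore have
$$N_jD_j\le2U_j\le2^{j-l+1}U_l.$$

By maximality, every point of $[0,S]$ lies within $9D_{\lfloor(j+l)/2\rfloor}$ of an interval of some level $j\ge l$. Since $D_{\lfloor(j+l)/2\rfloor}\le R^{-(j-l)/2}D_j$,
$$U_l\le19N_lD_l+36\,U_l\sum_{k\ge1}2^kR^{-k/2}\le19N_lD_l+\tfrac12U_l.$$
Thus $U_{l-1}=U_l-N_lH_l\le(1-\delta q_l/38)\,U_l$. By (7), $U_0\le Se^{-cI(A)}$.

There are at most $2U_0/H_0$ steps of level 0. Each longer step is followed by a step of level 0, so the total is at most $4U_0/H_0$. ∎

### B.3. Stability

As in the Volterra description of SGD [12], we expand the loss over the paths along which noise propagates. We sum the expansion using a three-point kernel inequality, a device from Schrödinger perturbation theory [6].

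Let $\nu$ be the measure with an atom of mass $a_i$ at each $a_i$, and an atom of mass $M_l$ at each $1/D_l$, $1\le l\le m$. Define
$$\varphi(x)=e^{1-x/4-\sqrt x}\ \ge\ e^{-x/2},\qquad K(s)=\int a\,\varphi(as)\,d\nu(a),$$
$$E_l(s)=\int_{a\le1/D_l}a\,e^{-\sqrt{as}/2}\,d\nu(a).$$

The measure $\nu$ is supported in $(0,\tau]$. By (8), its total mass is at most $\tau+2M_1\le5\tau$. Also by (8), for $1\le l\le m$,

$$\int e^{-aD_l}d\nu\le M_l+\sum_{j\ge l}M_j+M_l\sum_{j<l}\Big(\frac{D_l}{D_j}\Big)^{3/2}e^{-D_l/D_j}\lesssim M_l.\tag{9}$$

In particular, $\nu((0,1/D_l])\lesssim M_l$.

For two intervals $u,w$, let $|uw|$ denote their distance. Let $h_w$ denote the length of $w$.

**Lemma 10.** *Let $u$ precede $v$. Summing over the steps $w$ between them whose level is at most the levels of both $u$ and $v$,*
$$\sum_wK(|uw|)\,h_w^2\,K(|wv|)\lesssim\delta\,K(|uv|).$$

**Proof.** Consider a step $w$ of level $l$. Let $s_1\le s_2$ be its distances to $u$ and $v$, sorted. Then $|uv|=s_1+h_w+s_2$ and $h_w\le D_l$. If $l\ge1$, then also $s_1\ge8D_l$.

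**Part 1: removing the fast modes.** Let $K_l$ be the integral defining $K$, restricted to $a\le1/D_l$. Note that $K_0=K$.

Let $l\ge1$, $s\ge8D_l$ and $x=aD_l>1$. Then $\varphi(as)\le e^{-2(x-1)}\varphi(s/D_l)$, so
$$a\,\varphi(as)\lesssim e^{-aD_l}\,D_l^{-1}\varphi(s/D_l).$$
By (9), the modes $a>1/D_l$ contribute $\lesssim M_lD_l^{-1}\varphi(s/D_l)$ to $K(s)$. This is the contribution of the added atom at $1/D_l$ to $K_l(s)$. Hence $K(s)\lesssim K_l(s)$.

**Part 2: a single step.** Let $a'\le a\le1/D_l$. By the rearrangement inequality,
$$\varphi(a's_1)\,\varphi(as_2)\le\varphi(as_1)\,\varphi(a's_2).$$
Since $\sqrt{s_1+s_2}\le\sqrt{s_2}+\frac12\sqrt{s_1}$ and $a'h_w\le1$,
$$\varphi(as_1)\,\varphi(a's_2)\lesssim e^{-\sqrt{as_1}/2}\,\varphi\big(a'(s_1+s_2)\big)\lesssim e^{-\sqrt{as_1}/2}\,\varphi(a'|uv|).$$
Integrating over $a$ and $a'$, and using Part 1,
$$K(s_1)K(s_2)\lesssim E_l(s_1)\,K(|uv|).$$

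**Part 3: summing over steps.** By symmetry, it suffices to prove the following. If $u$ has level $j$, then $\sum_wh_w^2E_{l}(|uw|)\lesssim\delta$, where $w$ ranges over the steps on one side of $u$ having level $l\le j$.

Steps of level 0 have lengths in $[H_0/2,H_0]$, and $E_0$ is decreasing. They contribute at most
$$H_0^2E_0(0)+2H_0\int_0^\infty E_0\ \lesssim\ H_0^2\tau^2+H_0\tau\ \lesssim\ \delta.$$

For $1\le l\le\min\{j,m\}$, put $l'=\lfloor(j+l)/2\rfloor\le m$ and $l''=\lfloor(l+l')/2\rfloor$. The level-$l$ steps are at distance at least $8D_{l'}$ from $u$, and at least $8D_l$ from one another. They contribute at most
$$\frac{H_l^2}{D_l}\int_{D_{l'}}^\infty E_l(s)\,ds\ \lesssim\ \frac{\delta^2}{M_l}\int_{a\le1/D_l}\min\Big\{1,\frac1{aD_{l'}}\Big\}\,d\nu(a).$$
Split the last integral at $a=1/D_{l''}$. By (9) and (8), the expression is
$$\lesssim\ \delta^2\Big(\frac{M_{l''}}{M_l}+\frac{D_{l''}}{D_{l'}}\Big)\ \lesssim\ \delta^2\,2^{-(j-l)}.$$
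Summing over $l$ proves the lemma. ∎

**Proof of Theorem 2.** Let $S_t=\sum_{u<t}h_u$, and define
$$m_{i,t}=e^{a_dS_t/2}\,\mathbb E[(y_i^{(t)})^2],\qquad V_t=\sum_im_{i,t}.$$
Since $c_i\in[\frac12,1]$, the right side of (2) is at most $e^{-ha_i}y_i^2+3h^2a_i^2L$. Also $a_dh_t\le1$. Therefore
$$m_{i,t+1}\le e^{-h_ta_i/2}m_{i,t}+5h_t^2a_i^2V_t,\qquad m_{i,0}\le(a_i/a_d)^2L^{(0)}.$$
Unrolling, and using $\sum_ia_i^2e^{-a_is/2}\le K(s)$,

$$V_t\le\frac{L^{(0)}}{a_d^2}K(S_t)+\sum_{u<t}5h_u^2\,V_u\,K(S_t-S_{u+1}).\tag{10}$$

Give an increasing path of intervals $u=w_0,w_1,\dots,w_k=v$ the weight
$$\prod_{i=1}^{k}K(|w_{i-1}w_i|)\ \prod_{i=1}^{k-1}5h_{w_i}^2 .$$
Let $Z(u,v)$ be the total weight of the paths whose interior steps have level at most the levels of both $u$ and $v$. The endpoints $\{0\}$ and $\{S\}$ have the highest level. Iterating (10) therefore bounds the final value of $V$ by $Z(\{0\},\{S\})\,L^{(0)}/a_d^2$.

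Split each path at its first interior step of highest level. This gives
$$Z(u,v)\le K(|uv|)+\sum_wZ(u,w)\,5h_w^2\,Z(w,v),$$
where $w$ ranges as in Lemma 10. Choose $\delta$ so that the bound in Lemma 10 is at most $K(|uv|)/20$. Induction on the number of steps between $u$ and $v$ then gives $Z(u,v)\le2K(|uv|)$.

Finally, $K(S)\lesssim\tau/S\le\tau a_d$. At the end of the schedule we thus have
$$\mathbb E\ell\lesssim\kappa_s\,e^{-a_dS/2}\,\ell^{(0)}.$$
Take $S=C'\log(2\kappa_s/\epsilon)/a_d$ with a large universal $C'$, and apply Lemma 9. ∎

## Appendix C. Proofs for Section 4

For $s\le1/a_1$ we have $n(s)\ge s\tau/e$. The range $[1/\tau,1/a_1]$ therefore contributes $O(1)$ to $I(A)$ for every spectrum.

### C.1. Proof of Corollary 4

For $\mathrm{GN}^{-1}$ we have $A=\mathbf I$, so $I(A)=O(1)$, $\omega\le1$ and $\kappa_s=d$.

For the other two methods, $a_i=i^{-\alpha/2}$. Let $1\le s\le1/a_d$ and $k=s^{2/\alpha}\le d$. At least $k/4$ integers $i$ lie in $[k/2,k]$, and each has $a_is\in[1,2^{\alpha/2}]$. Hence $n(s)=\Omega_\alpha(s^{2/\alpha})$ and $I(A)=O_\alpha(1)$.

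Also $\omega\le N_1^{\alpha/2}$. Corollary 3 applies with $\kappa_s=d^{\alpha/2}\sum_{i\le d}i^{-\alpha/2}$, which has the stated orders. ∎

### C.2. Proof of Corollary 5

Constants here depend on $b$ and $\gamma$. Put $u=\log s\in[b,bd^\gamma]$.

The number of indices $i$ with $bi^\gamma\in[j,j+1]$ is $O((1+j)^{1/\gamma-1})$. Since $xe^{-x}\le\min\{x,1/x\}$, each such index contributes $O(e^{-|u-j|})$ to $n(s)$.

Conversely, the number of indices with $bi^\gamma\in[u-1,u]$ is at least $\Omega(u^{1/\gamma-1})-1$. Each of these contributes $\Omega(1)$.

Thus $1+n(s)=\Theta(u^{1/\gamma-1})$, and
$$I(A)=O(1)+\Theta\Big(\int_b^{bd^\gamma}u^{(1-1/\gamma)/2}\,du\Big).$$
The integral is bounded for $\gamma<\frac13$. It is $\Theta(\log d)$ for $\gamma=\frac13$, and $\Theta(d^{(3\gamma-1)/2})$ for $\gamma>\frac13$. Since $\gamma\le1$, we have $\omega=O(1)$, and Corollary 3 applies. ∎

### C.3. Proof of Corollary 6

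Take $c$ from Theorem 2 and $\beta,N_1$ from Theorem 1. Fix an integer $J\ge N_1$ with $10\beta/\sqrt J\le c/4$, and let $M\to\infty$.

Let $\Sigma$ be block diagonal. For each $j=1,\dots,5M$, it has $J$ copies of the block
$$w_j^2\begin{bmatrix}1&1-2^{-j}\\1-2^{-j}&1\end{bmatrix},\qquad w_j=\begin{cases}2^{-M}&2M<j\le3M,\\2^{-cM/4}&j=5M,\\1&\text{otherwise.}\end{cases}$$
The dimension is $d=10JM=\Theta(M)$.

**$\mathrm{GN}^{-1}$ has a dense spectrum.** Its eigenvalues are $2-2^{-j}$ and $2^{-j}$, each with multiplicity $J$. Hence $\kappa_s=d\,2^{5M}$ and $\omega\le1$.

For $2\le s\le2^{5M}$, some $j$ has $2^{-j}s\in[\frac12,1]$, so $n(s)\ge J/4$. Theorem 1(ii), applied with $y^{(0)}=\mathbf 1$, gives
$$t_\epsilon^{\rm rule}(\mathrm{GN}^{-1})\gtrsim2^{(5M-1)(1-2\beta/\sqrt J)}\log(1/\epsilon)\gtrsim2^{(5-c/4)M}\log(1/\epsilon).$$

**$\mathrm{GN}^{-1/2}$ opens a gap.** Its eigenvalues are $w_j(2-2^{-j})$ and $w_j2^{-j}$. The trace is $\Theta(d)$, so $\kappa_s=\Theta(d\,2^{(5+c/4)M})$. This proves the first inequality of the corollary.

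No eigenvalue lies in $(2^{-3M},2^{-2M})$. For $s\in[d\,2^{2M},\,2^{3M}/d]$, every $a_is$ is therefore at least $d$ or at most $1/d$, and so $n(s)\le1$. It follows that
$$I(A)\ge\frac{M\log2-2\log d}{\sqrt2}.$$
Theorem 2 then gives
$$t_\epsilon(\mathrm{GN}^{-1/2})\lesssim d^3\,2^{(5+c/4-c/\sqrt2)M}\log(1/\epsilon).$$

The ratio of the two running times is $\gtrsim d^{-3}\,2^{(1/\sqrt2-1/2)cM}=e^{\Omega(d)}$. ∎
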